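# Optimal Recovery of Unambiguous Clusters for All Density Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazooji and Shomorony showed that a $K$-clustering of $n$ points that is weakly separable and local maximum separable for a known density parameter is unique, and can be recovered in $O(n^3\log n)$ time. We prove uniqueness under a strictly weaker condition and reduce the time to $O(n^2)$. Neither parameter has to be fixed in advance: in $O(n^2\log n)$ time, our algorithm recovers the clusterings for every $K$ and every density parameter together. We show that both running times are optimal, even under the original hypotheses. If the data have bounded doubling dimension and our condition holds with any fixed margin, the time for all parameters falls to $O(n\log^2 n)$.

## I. Introduction

When clusters differ in density, a gap inside a sparse cluster can be wider than the gap between two dense clusters. Knowing the number of clusters $K$ then does not tell us where to cut. Mazooji and Shomorony [1] addressed this by measuring gaps relative to the local density. They call a clustering unambiguous if it is weakly separable and local maximum separable (LM-separable). Their main theorem states that an unambiguous $K$-clustering of $n$ points is unique and can be found in $O(n^3\log n)$ time.

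That theorem has three limitations. Its running time is far above the cost of reading all the distances. A single remote point can destroy weak separability. Finally, the user must know a density parameter for which the hypotheses hold, and each guess requires a new run.

We address all three. Our algorithm provably recovers

- every unambiguous clustering, along with clusterings that violate either hypothesis of [1];
- these clusterings for one density parameter and all $K$ in $O(n^2)$ time, which is optimal;
- these clusterings for all density parameters and all $K$ in $O(n^2\log n)$ time, which is also optimal;
- those with a fixed margin, for all parameters, in $O(n\log^2 n)$ expected time when the doubling dimension is bounded.

The density-based dendrogram changes with the density parameter. The key fact is that it never has to be built. All unambiguous clusterings, for all parameters, arise by cutting one minimum spanning tree of the original distances. The density parameter affects only the order in which edges are cut.

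After reviewing related work and notation, we state the results in Section IV. The proofs follow in Sections V–VII and the appendix.

## II. Related Work

The framework of [1] is built on the connectivity notions of DBSCAN [2] and HDBSCAN [3]. We know of no later improvement of its recovery theorem, and of no lower bound for the problem.

Several ideas we use are established. Ranking density modes by prominence underlies ToMATo [4] and its multiparameter development [5], and Quickshift++ [6] uses a multiplicative threshold much like that of [1]. These papers prove stability and statistical consistency. Cutting spanning tree edges that are long relative to their surroundings goes back to Zahn [7]; a recent example is [8]. Our edge ranking is a multiplicative version of the one used for hierarchical watersheds [9], and our condition (A1) is closely related to seeded minimum spanning forests [10]. Showing that a stable clustering can be read off a linkage tree is a theme of [11]. We therefore do not claim the form of the algorithm as new. Our contributions are the exact recovery guarantee from a single tree, and the tight bounds on its cost.

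Neto et al. [12] compute HDBSCAN hierarchies for a range of density parameters from a common subgraph, with one spanning tree computation per value. Compressed and approximate representations of the related degree-Rips bifiltration are studied in [13]. Our task is narrower, which lets us avoid these hierarchies. Our near-linear algorithm uses well-separated pair decompositions [14], [15], including their standard application to approximate spanning trees.

## III. Preliminaries

Let $X$ be a set of $n$ points with a symmetric distance $d\ge 0$ satisfying $d(x,x)=0$. The triangle inequality is assumed only where we say "metric." Distance evaluations and arithmetic operations have unit cost. A $K$-clustering $C$ is a partition of $X$ into $K\ge2$ nonempty clusters, and $c(x)$ is the cluster containing $x$.

We write $k$ for the density parameter, called $N_p$ in [1]. The *sparsity* $\rho_k(x)$ is the smallest radius of a closed ball around $x$ that contains at least $k$ points, counting $x$. We drop the subscript when $k$ is fixed. The definitions in [1] divide by sparsities, so we consider only values $2\le k\le n$ for which all sparsities are positive.

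For a sequence of points from $x$ to $y$, take the maximum of its step lengths and of the sparsities of its points. The minimum of this quantity over all sequences is $\epsilon(x,y)$. In particular, $\epsilon(x,x)=\rho(x)$. For a cluster $c$, put
$$\epsilon^*(c)=\max_{x,y\in c}\epsilon(x,y),\qquad \delta(c)=\min_{x\in c,\;y\notin c}\epsilon(x,y).$$

Counting only step lengths gives the *single-linkage distance* $\sigma(x,y)\le\epsilon(x,y)$, which does not depend on $k$. Restricting the steps to the edges of a connected graph $H$ on $X$ gives $\sigma_H\ge\sigma$. Each $f\in\{\epsilon,\sigma,\sigma_H\}$ satisfies $f(x,z)\le\max\{f(x,y),f(y,z)\}$.

Let $T$ be a minimum spanning tree of $H$ with respect to $d$. Start from isolated points and insert the edges of $T$ one at a time, in a fixed order of nondecreasing length. The components that appear along the way, including singletons, are *blocks*. Two blocks are either nested or disjoint. The blocks $L_e,R_e$ joined by the insertion of $e$ are the *sides* of $e$. We use two facts.

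**(F1)** If $S$ is a side of $e$, $x\in S$ and $y\notin S$, then $\sigma_H(x,y)\ge d(e)$. Equality holds if $y$ is in the other side.

Indeed, it is standard that $\sigma_H(x,y)$ is the largest edge length on the tree path from $x$ to $y$. This path leaves $S$ by an edge inserted no earlier than $e$. If $y$ is in the other side, the path consists of $e$ and earlier edges.

**(F2)** For nonempty $Z\subseteq X$, let $F(Z)$ be the set of tree edges both of whose sides meet $Z$. Then $|F(Z)|=|Z|-1$.

This holds because the number of components meeting $Z$ falls from $|Z|$ to $1$, and drops by one exactly at these edges.

## IV. Results

We first recall the hypotheses of [1]. We then replace them with a weaker condition and state our guarantees.

### A. Unambiguous Clusterings

A point $x$ is a *local maximum* if $\rho(y)\ge\rho(x)$ whenever $d(x,y)\le\rho(x)$. Let $X_c^*$ be the set of points of least sparsity in $c$. Define
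$$A^\ell(C)=\max_{\substack{x\text{ a local maximum}\\ y\in c(x),\ \rho(y)\le\rho(x)}}\frac{\epsilon(x,y)}{\rho(x)},\qquad B(C)=\min_{\substack{c\in C,\ z\in X_c^*\\ y\notin c}}\frac{\epsilon(z,y)}{\rho(z)}.$$

**Definition 1** ([1]). For a given $k$, $C$ is *weakly separable* if $\epsilon^*(c)<\delta(c)$ for all $c\in C$, and *LM-separable* if $A^\ell(C)<B(C)$. It is *unambiguous* if it is both.

We allow $y=x$ in the maximum, so $A^\ell(C)\ge1$. Excluding this choice would give the same unambiguous clusterings, because weak separability forces $B(C)>1$.

### B. Anchored Clusterings

**Definition 2.** For a given $k$, $C$ is *anchored with margin* $\gamma\ge0$ if there are a number $A\ge1$ and *anchors* $z_c\in c$ such that, for all distinct $c,c'\in C$ and all $x\in c$, $y\in c'$,

- **(A1)** $(1+\gamma)\,\sigma(x,z_c)<d(x,y)$;
- **(A2)** $\sigma(x,z_c)\le A\rho(x)$;
- **(A3)** $\sigma(z_c,z_{c'})>(1+\gamma)A\rho(z_c)$.

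We say that $C$ is *anchored* if this holds with $\gamma=0$.

Weak separability compares the worst connection anywhere in a cluster with the narrowest gap anywhere around it. Condition (A1) makes the comparison one point at a time, so a point far from the other clusters may be loosely attached to its own. Conditions (A2) and (A3) take the place of LM-separability.

**Lemma 1.** *If $(1+\gamma)\epsilon^*(c)<\delta(c)$ for all $c\in C$ and $(1+\gamma)A^\ell(C)<B(C)$, then $C$ is anchored with margin $\gamma$. In particular, every unambiguous clustering is anchored.*

*Proof.* Let $x\in c$ and $y\in c'\ne c$. Weak separability gives
$$\epsilon(x,y)>\max\{\epsilon^*(c),\epsilon^*(c')\}\ge\max\{\rho(x),\rho(y)\}.$$
The one-step sequence gives $\epsilon(x,y)\le\max\{d(x,y),\rho(x),\rho(y)\}$. Hence $\epsilon(x,y)\le d(x,y)$, and weak separability alone implies
$$d(x,y)\ge\delta(c)>\epsilon^*(c)\qquad(x\in c,\ y\notin c).\tag{1}$$

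Choose $z_c\in X_c^*$ and $A=A^\ell(C)$. Since $\sigma(x,z_c)\le\epsilon^*(c)$, the first hypothesis and (1) give (A1).

For (A2), start at $x\in c$. While the current point $u$ is not a local maximum, move to a point of smaller sparsity within distance $\rho(u)$. Every step has length at most $\rho(x)\le\epsilon^*(c)$, so by (1) the walk stays in $c$. It ends at a local maximum $x'$ with $\sigma(x,x')\le\rho(x)$ and $\rho(x')\le\rho(x)$. Moreover, $\sigma(x',z_c)\le\epsilon(x',z_c)\le A\rho(x')$. Since $A\ge1$, (A2) follows.

For (A3), every sequence from $z_c$ to $z_{c'}$ has a step leaving $c$, so $\sigma(z_c,z_{c'})\ge\delta(c)$ by (1). If $x\in c$ and $y\notin c$ attain $\delta(c)$, then $\epsilon(z_c,y)\le\max\{\epsilon^*(c),\delta(c)\}=\delta(c)$. Thus $\delta(c)\ge B(C)\rho(z_c)>(1+\gamma)A\rho(z_c)$. ∎

Each of the two original hypotheses has been strictly relaxed.

**Lemma 2.** *There is a dataset with an anchored clustering but no weakly separable clustering for any $k$. There is also a clustering that, for some $k$, is anchored and weakly separable but not LM-separable.*

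*Proof.* First take $k=2$, $m\ge2$, and
$$C=[\{1,2,4,\dots,2^m\},\ \{-1,-2,-4,\dots,-2^m\}].$$
For $i\ge1$ we have $\sigma(2^i,1)=\rho(2^i)=2^{i-1}$. Also $\sigma(1,-1)=2>\rho(1)$. So $C$ is anchored, with anchors $\pm1$ and $A=1$. For any $k$, a cluster $c$ containing $2^m$ has $\epsilon^*(c)\ge2^{m-1}$. Consecutive points are at most $2^{m-1}$ apart, so no clustering satisfies (1).

Next take $k=5$ and
$$C=[\{0,1,2,3,4,8,12,16,20,21,22,23,24\},\ \{33,35,37,39,41\}].$$
Both clusters have $\epsilon^*=8$ and $\delta=9$. Their least sparsities are $\rho(2)=\rho(22)=2$ and $\rho(37)=4$. A sequence from $2$ to $22$ either visits $12$, whose sparsity is $8$, or takes a step of length at least $8$. Hence $A^\ell(C)\ge4>9/4=B(C)$. However, $\sigma\le4$ within each cluster, so $C$ is anchored with anchors $2,37$ and $A=2$. ∎

We can now state the main theorem.

**Theorem 1.** *For each $k$ and $K$, at most one $K$-clustering is anchored for $k$. Given any $s$ values of $k$, a deterministic algorithm computes in $O(n^2\log(2s))$ time one spanning tree $T$ of $X$ and, for each given $k$, a list $\Lambda_k$ of fewer than $n/k$ edges of $T$, with the following property.*

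*Every clustering $C$ that is anchored for $k$ consists of the components left when the first $|C|-1$ edges of $\Lambda_k$ are deleted from $T$.*

Each clustering can be written out from its list in $O(n)$ time. By Lemmas 1 and 2, the case $s=1$ strictly strengthens Theorem 1 of [1] and saves a factor of $n\log n$. Handling all values of $k$ together is still a factor of $n$ below the bound of [1] for one value.

The theorem also shows that the anchored clusterings for a fixed $k$ are nested. Over all choices of $k$ and $K$, a dataset has at most $\sum_{k=2}^n n/k\le n\ln n$ of them.

### C. Optimality

The running times cannot be improved, even for metrics and under the stronger hypotheses of [1].

**Theorem 2.**

*(a) Let $k,K\ge2$ and $n\ge(K+1)k$. Suppose a randomized algorithm finds the unambiguous $K$-clustering for $k$, with probability at least $2/3$, in every $n$-point metric that has one. Then it makes at least $n^2/36$ distance evaluations in the worst case.*

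*(b) For $1\le s\le n/8$, there is a set of $s$ values of $k$ with the following property. Suppose an algebraic computation tree, on every $n$-point metric, outputs a $3$-clustering for each of these values, and this is the unambiguous one whenever one exists. Then the tree has depth $\Omega(n^2\log(2s))$.*

Taking $s=\lfloor n/8\rfloor$ shows that recovery for all density parameters has complexity $\Theta(n^2\log n)$ in this model.

We can also say exactly when an anchored clustering exists. The list $\Lambda_k$ is sorted by a score defined in Section V. Write these scores as $q_1\ge q_2\ge\cdots$, padded with zeros.

**Theorem 3.** *If the pairwise distances are positive and distinct, an anchored $K$-clustering for $k$ exists if and only if $q_{K-1}>\max\{1,q_K\}$.*

So, barring ties, exactly one $K$-clustering is anchored whenever $q_{K-1}>1$. On these instances, no condition can admit an additional $K$-clustering and still guarantee uniqueness. The proof is in the appendix.

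### D. Low-Dimensional Data

A metric has doubling dimension at most $D\ge1$ if every ball can be covered by $2^D$ balls of half its radius. Subsets of a fixed Euclidean space have bounded doubling dimension.

**Theorem 4.** *Let $d$ be a metric of doubling dimension at most $D$, and let $0<\gamma\le1$. In expected time*
$$(2/\gamma)^{O(D)}\,n\log n+O(n\log^2n),$$
*one can compute a tree and lists $\Lambda_2,\dots,\Lambda_n$ that have the property in Theorem 1 for every clustering anchored with margin $\gamma$.*

Recovery here is exact, although there is not enough time to write down the sparsities for all $k$. The margin cannot be dropped, because the metrics used for Theorem 2(a) have bounded doubling dimension when $K=2$.

## V. Algorithm and Proof of Theorem 1

The algorithm compares the length of each tree edge with the least sparsity on each of its sides. Call an edge *$k$-large* if both sides contain at least $k$ points.

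**Algorithm 1: Relative Gap Cutting**

*Input:* $X$ and a set $\mathcal N$ of density parameters.

1. Compute a minimum spanning tree $T$ of the complete graph on $X$, and its blocks.
2. Compute $\rho_k(x)$ for all $x\in X$ and $k\in\mathcal N$.
3. For each $k\in\mathcal N$, compute $b(S)=\min_{x\in S}\rho_k(x)$ for every block $S$, and give each tree edge the score
$$q(e)=\frac{d(e)}{\max\{b(L_e),\,b(R_e)\}}.$$
Let $\Lambda_k$ list the $k$-large edges in order of nonincreasing score.

*Output:* $T$ and the lists $\Lambda_k$.

We prove correctness in a form that tolerates approximation, for later use in Theorem 4. The exact algorithm is the case where $H$ is complete, $r=\rho$, $\lambda=1$ and $\gamma=0$.

**Lemma 3.** *Fix $k$. Let $C$ be a $K$-clustering anchored with margin $\gamma$ and constant $A$, and let $1\le\lambda\le\sqrt{1+\gamma}$. Suppose a connected graph $H$ on $X$ and a function $r:X\to(0,\infty]$ satisfy:*

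*(i) $\sigma_H\le\lambda\sigma$;*

*(ii) $r(x)\ge\rho(x)$ for all $x$;*

*(iii) for every $z\in X$ there is a point $u$ with $d(z,u)\le\rho(z)$ and $r(u)\le\lambda\rho(z)$.*

*Let $T$ be a minimum spanning tree of $H$, and compute scores with $r$ in place of $\rho$. Then exactly $K-1$ edges have score greater than $\lambda A$. These edges are $k$-large, and deleting them from $T$ gives $C$.*

*Proof.* Let $Z$ be the set of anchors. We show that the required edges are those of $F(Z)$.

Suppose a tree edge $e=xy$ joins different clusters. By (i) and (A1), $\sigma_H(x,z_{c(x)})<d(e)$. By (F1), the side of $e$ containing $x$ also contains $z_{c(x)}$. The same holds for $y$, so $e\in F(Z)$. Therefore each component of $T-F(Z)$ lies within a cluster. There are $K$ components by (F2), so they are exactly the clusters.

Now let $e\in F(Z)$, with anchors $z\in L_e$ and $z'\in R_e$. By (F1) and (A3),
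$$d(e)=\sigma_H(z,z')\ge\sigma(z,z')>\lambda^2A\rho(z).$$
Every $u$ with $d(z,u)\le\rho(z)$ has $\sigma_H(z,u)\le\lambda\rho(z)<d(e)$, and so lies in $L_e$. This gives $|L_e|\ge k$. With (iii), it also gives
$$b(L_e)\le\lambda\rho(z)<d(e)/(\lambda A).$$
The same argument applies to $R_e$. Thus $e$ is $k$-large and $q(e)>\lambda A$.

Finally, let $e\notin F(Z)$, and let $S$ be a side of $e$ containing no anchor. For every $x\in S$, (F1), (i), (A2) and (ii) give
$$d(e)\le\sigma_H(x,z_{c(x)})\le\lambda A\rho(x)\le\lambda A\,r(x).$$
Hence $d(e)\le\lambda A\,b(S)$, and $q(e)\le\lambda A$. ∎

**Lemma 4.** *Fewer than $n/k$ edges are $k$-large.*

*Proof.* The inclusion-minimal blocks of size at least $k$ are disjoint. Choosing one point from each gives a set $Z$ with $|Z|\le n/k$. Every $k$-large edge belongs to $F(Z)$, so (F2) proves the claim. ∎

**Lemma 5.** *Algorithm 1 runs in $O(n^2\log(2s))$ time, where $s=|\mathcal N|$.*

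*Proof.* Prim's algorithm finds $T$ in $O(n^2)$ time. The same time suffices to sort its edges and build the binary tree of blocks.

For each $x$, step 2 asks for $s$ order statistics of $n$ numbers. Find the middle requested one by linear-time selection [16], partition around it, and recurse on both parts. There are $O(\log(2s))$ levels, each costing $O(n)$.

For each $k$, one bottom-up pass computes all scores in $O(n)$ time. By Lemma 4, sorting all the lists takes $O(\sum_k(n/k)\log n)=O(n\log^2n)$ time. ∎

The output of Algorithm 1 does not depend on $C$. By Lemma 3, every anchored $K$-clustering equals the clustering given by the first $K-1$ edges of $\Lambda_k$, so there is at most one. Lemmas 4 and 5 complete the proof of Theorem 1.

## VI. Proof of Theorem 2

### A. One Density Parameter

Let $m=\lfloor n/(K+1)\rfloor\ge k$. Divide $X$ into $K+1$ groups, each with at least $m$ points. Within a group, place the $i$th and $j$th points at distance $|i-j|$. Points in different groups are at distance $2n$, except for one hidden pair at distance $2n-1$.

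This is a metric, because a triangle not contained in a group has all its sides in $[1,2n]$ and two sides of length at least $2n-1$. A ball of radius below $2n-1$ lies in one group, which is a subset of a line. Any larger ball is covered by $K+1$ balls of half its radius. So the doubling dimension is bounded for $K=2$.

Let $C$ be the $K$-clustering obtained by merging the two groups that contain the hidden pair. All sparsities are at most $n$, and the least sparsity in every group is $b=\lfloor k/2\rfloor$. Therefore
$$\epsilon^*(c)\le2n-1<2n=\delta(c),\qquad A^\ell(C)\le\frac{2n-1}{b}<\frac{2n}{b}=B(C),$$
and $C$ is unambiguous.

Choose the hidden pair uniformly among the pairs in different groups that use only the first $m$ points of each group. Since $m\ge n/(2K+2)$, the number of choices is $N=\binom{K+1}{2}m^2\ge n^2/12$.

Fix a deterministic algorithm making at most $h$ evaluations, and consider its run when there is no hidden pair. With probability at least $1-h/N$, this run does not evaluate the chosen pair, so the run on the true input is identical. Its output is correct for at most one of the $\binom{K+1}2\ge3$ equally likely pairs of groups. The success probability is thus at most $h/N+1/3$.

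Averaging over random choices gives the same bound for randomized algorithms. Success probability $2/3$ therefore requires $h\ge N/3\ge n^2/36$. ∎

### B. Many Density Parameters

We use two published results.

- If an algebraic computation tree of depth $h$ decides a set $W\subseteq\mathbb R^\nu$ with $N$ connected components, then $\log N=O(h+\nu)$ (Ben-Or [17]).
- The number of Latin squares of order $s$ is at least $(s!)^{2s}/s^{s^2}\ge(s/e^2)^{s^2}$ [18, Ch. 17].

Put $t=\lfloor n/(8s)\rfloor$ and $m=st$, so that $n/16\le m\le n/8$. The density parameters are
$$k_j=2+(j-1)t\le m+1,\qquad 1\le j\le s.$$
Call an $m\times m$ matrix *balanced* if each row and each column contains each of $1,\dots,s$ exactly $t$ times. Tiling with $t^2$ Latin squares gives at least $(s/e^2)^{m^2}$ balanced matrices.

For $a\in[1,s+1]^{m\times m}$, we build a metric on four groups $P,P',Q,Q'$.

- $P$ has one point for each row and one for each column. Row $u$ and column $v$ are at distance $s+a_{uv}$. Other pairs in $P$ are at distance $2s+2$.
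- $Q$ is built in the same way from a fixed balanced matrix.
- $P'$ has $2m$ points and $Q'$ has $n-6m\ge2m$ points. Distances within each are $1$.
- Distances between $P$ and $P'$, and between $Q$ and $Q'$, are $10s$. All remaining distances are $100s$.

Distances within a group differ by a factor of at most two, and in every other triangle the two longest sides are equal. So this is a metric.

Take the $(k_j-1)$th smallest entry in each row and in each column of $a$, and let $\mu_j(a)$ be the least of these numbers. For the parameter $k_j$, the least sparsities in $P,Q,P',Q'$ are $s+\mu_j(a)$, $s+j$, $1$ and $1$, respectively. The clusterings
$$C_P=[P,\ P',\ Q\cup Q'],\qquad C_Q=[P\cup P',\ Q,\ Q']$$
are both weakly separable.

Consider the ratios defining $A^\ell(C_P)$. A pair within one group contributes at most $2$. Any other pair has $x\in Q$ and $y\in Q'$. Hence
$$A^\ell(C_P)\le\max\Big\{2,\frac{10s}{s+j}\Big\},\qquad B(C_P)=\frac{10s}{s+\mu_j(a)}>2.$$
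So $C_P$ is unambiguous for $k_j$ if $\mu_j(a)<j$. Symmetrically, $C_Q$ is unambiguous for $k_j$ if $\mu_j(a)>j$.

Given a recovery tree of depth $h$, let $W$ be the set of $a\in[1,s+1]^{m\times m}$ such that the tree outputs $C_Q$ for every $j$ and
$$\sum_{u,v}a_{uv}\le\frac{m^2(s+1)}2+\frac14.\tag{2}$$
Membership in $W$ can be decided in depth $h+O(n^2)$.

If $a\in W$, then $\mu_j(a)\ge j$ for all $j$. Each sorted row of $a$ is therefore entrywise at least the sorted row of a balanced matrix. By (2), the total excess is at most $1/4$. Every entry of $a$ thus lies in $[i,i+1/4]$ for some integer $i$, and the entrywise floor of $a$ is constant on each connected component of $W$.

Conversely, add $1/(4m^2)$ to every entry of a balanced matrix. The result satisfies (2) and has $\mu_j>j$ for all $j$, so it belongs to $W$. Hence $W$ has at least $(s/e^2)^{m^2}$ components.

Ben-Or's theorem now gives $m^2\log s=O(h+n^2)$. This proves $h=\Omega(n^2\log s)$ once $s$ exceeds an absolute constant. For smaller $s$, apply part (a) with $k=k_1=2$ and $K=3$, noting that a computation of length $h$ reads $O(h)$ distances. ∎

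## VII. Proof of Theorem 4

We construct one sparse graph $H$ and compactly represented functions $r_k$ that satisfy Lemma 3. Set
$$\theta=\frac{\gamma}{40},\qquad\kappa=\frac{1+2\theta}{1-2\theta},\qquad\lambda=\kappa\,\frac{1+3\theta}{1-2\theta}.$$
Then $\ln\lambda\le5\theta+4\theta/(1-2\theta)\le\gamma/4$, so $\lambda^2\le e^{\gamma/2}\le1+\gamma$.

We use the well-separated pair decomposition of Har-Peled and Mendel [15]. In expected time $2^{O(D)}n\log n+n\theta^{-O(D)}$, their construction gives a rooted tree with leaf set $X$ and $M\le n\theta^{-O(D)}$ pairs $\{U,V\}$ of disjoint leaf sets of subtrees, such that:

- any two distinct points lie on opposite sides of exactly one pair;
- the diameters of $U$ and $V$ are at most $\theta\min_{x\in U,\,y\in V}d(x,y)$.

For each pair, choose representatives $u\in U$ and $v\in V$, and write $\Delta=d(u,v)$. For $x\in U$ and $y\in V$,
$$(1-2\theta)\Delta\le d(x,y)\le(1+2\theta)\Delta.\tag{3}$$
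Define $\tilde d(x,y)=(1+2\theta)\Delta$ for these points, and $\tilde d(x,x)=0$. Then $d\le\tilde d\le\kappa d$.

Let $H$ consist of the edges $uv$. For each pair, in both orders $(U,V)$, make a *record* $(u,R,w)$, where
$$R=\kappa(1+3\theta)\Delta,\qquad w=|\{y:\tilde d(u,y)\le R\}|.$$
Let $r_k(x)$ be the least $R$ among the records $(x,R,w)$ with $w\ge k$, or $\infty$ if there is none.

**Lemma 6.** *For every $k$, the graph $H$ is connected, and $H$ and $r_k$ satisfy (i)–(iii) of Lemma 3.*

*Proof.* We show by induction on $d(x,y)$ that $H$ has a path from $x$ to $y$ with all edges of length at most $\kappa d(x,y)$. For $x\ne y$, take the pair with $x\in U$ and $y\in V$. Both $d(x,u)$ and $d(v,y)$ are at most $\theta\Delta<d(x,y)$, so induction supplies paths from $x$ to $u$ and from $v$ to $y$. The edge $uv$ has length $\Delta\le\kappa d(x,y)$ and completes the path. Applying this to every step of a sequence proves (i).

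Since $d\le\tilde d$, a record $(x,R,w)$ with $w\ge k$ certifies that $\rho_k(x)\le R$. This proves (ii).

For (iii), choose $y$ with $d(z,y)=\rho_k(z)$, and take the pair with $z\in U$ and $y\in V$. By (3), $d(z,u)\le\theta\Delta\le\rho_k(z)$. At least $k$ points $x$ satisfy $d(z,x)\le\rho_k(z)$. Each has $d(u,x)\le(1+3\theta)\Delta$, and hence $\tilde d(u,x)\le R$. The record of $(U,V)$ therefore has $w\ge k$, and by (3), $r_k(u)\le R\le\lambda\rho_k(z)$. ∎

**Lemma 7.** *Given the decomposition, the tree and all lists for $H$ and the functions $r_k$ can be computed in $O(M\log n+n\log^2n)$ time.*

*Proof.* Kruskal's algorithm finds $T$ and its blocks in $O(M\log n)$ time.

The count in a record $(x,R,w)$ is $w=1+\sum|V|$, where the sum is over ordered pairs $(U,V)$ with $x\in U$ and $(1+2\theta)\Delta\le R$. Each $U$ is an interval in the leaf order of the decomposition. Process the pairs and records in increasing order of $(1+2\theta)\Delta$ and $R$, with pairs first in a tie. A pair adds $|V|$ to the interval $U$, and a record reads the total at $x$. A segment tree supports each operation in $O(\log n)$ time.

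Next, order $X$ so that every block of $T$ is an interval, and let $k$ decrease from $n$ to $2$. Maintain $r_k$ in a segment tree supporting range minima. Each record causes at most one update, when $k$ reaches $w$. An edge becomes $k$-large when $k$ reaches the size of its smaller side.

For each $k$, score every $k$-large edge with two range queries, and sort. By Lemma 4, this costs $O(\sum_k(n/k)\log n)=O(n\log^2n)$ in total. ∎

Theorem 4 follows from Lemmas 3, 6 and 7.

## VIII. Conclusion

We have shown that one spanning tree encodes every unambiguous clustering of a dataset, for every density parameter and every number of clusters. This gives exact recovery under a strictly weaker condition than that of [1]. The cost is $\Theta(n^2)$ for one density parameter and $\Theta(n^2\log n)$ for all of them, and it is near-linear for low-dimensional data with a margin.

Our results are theoretical, and we have not evaluated the algorithm experimentally. Like weak separability, our condition can fail when a dense chain of points joins two clusters. We also do not know whether randomization can remove the logarithm in Theorem 2(b).

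## References

[1] K. Mazooji and I. Shomorony, "Guaranteed recovery of unambiguous clusters," arXiv:2501.13093, 2025.

[2] M. Ester, H.-P. Kriegel, J. Sander, and X. Xu, "A density-based algorithm for discovering clusters in large spatial databases with noise," *KDD*, 1996.

[3] R. Campello, D. Moulavi, and J. Sander, "Density-based clustering based on hierarchical density estimates," *PAKDD*, 2013.

[4] F. Chazal, L. Guibas, S. Oudot, and P. Skraba, "Persistence-based clustering in Riemannian manifolds," *J. ACM*, vol. 60, 2013.

[5] A. Rolle and L. Scoccola, "Stable and consistent density-based clustering via multiparameter persistence," arXiv:2005.09048.

[6] H. Jiang, J. Jang, and S. Kpotufe, "Quickshift++: Provably good initializations for sample-based mean shift," *ICML*, 2018.

[7] C. Zahn, "Graph-theoretical methods for detecting and describing gestalt clusters," *IEEE Trans. Computers*, vol. C-20, 1971.

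[8] M. Gagolewski, "Lumbermark: Resistant clustering by chopping up mutual reachability minimum spanning trees," arXiv:2604.07143, 2026.

[9] L. Najman, J. Cousty, and B. Perret, "Playing with Kruskal: Algorithms for morphological trees in edge-weighted graphs," *ISMM*, 2013.

[10] J. Cousty, G. Bertrand, L. Najman, and M. Couprie, "Watershed cuts: Minimum spanning forests and the drop of water principle," *IEEE Trans. PAMI*, vol. 31, 2009.

[11] M.-F. Balcan, A. Blum, and S. Vempala, "A discriminative framework for clustering via similarity functions," *STOC*, 2008.

[12] A. C. Araujo Neto, J. Sander, R. Campello, and M. Nascimento, "Efficient computation of multiple density-based clustering hierarchies," arXiv:1709.04545, 2017.

[13] "Compressed and approximate degree-Rips bifiltrations," arXiv:2612.35389, 2026.

[14] P. Callahan and S. R. Kosaraju, "A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields," *J. ACM*, vol. 42, 1995.

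[15] S. Har-Peled and M. Mendel, "Fast construction of nets in low-dimensional metrics and their applications," *SIAM J. Comput.*, vol. 35, 2006.

[16] M. Blum, R. Floyd, V. Pratt, R. Rivest, and R. Tarjan, "Time bounds for selection," *J. Comput. Syst. Sci.*, vol. 7, 1973.

[17] M. Ben-Or, "Lower bounds for algebraic computation trees," *STOC*, 1983.

[18] J. H. van Lint and R. M. Wilson, *A Course in Combinatorics*, 2nd ed., Cambridge University Press, 2001.

## Appendix: Proof of Theorem 3

If an anchored $K$-clustering exists, Lemma 3 with $\lambda=1$ gives $q_{K-1}>A\ge\max\{1,q_K\}$.

Conversely, suppose $q_{K-1}>A:=\max\{1,q_K\}$, and let $F$ be the set of tree edges with score greater than $A$. Each side of such an edge $e$ contains a point $x$ with $\rho(x)<d(e)$. By (F1), that side contains all points within $\rho(x)$ of $x$, so $e$ is $k$-large. Thus $F$ consists of the first $K-1$ edges of $\Lambda_k$. We show that the components of $T-F$ form an anchored clustering.

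*Choosing anchors.* Order $X$ by nondecreasing sparsity, breaking ties arbitrarily, and let $x_0$ be the first point. Call the first point of a block its *leader*. When $e$ is inserted, the later of the leaders of its two sides stops being a leader. Call this point $\pi(e)$. Then $\pi$ is a bijection from the tree edges to $X\setminus\{x_0\}$, and $q(e)=d(e)/\rho(\pi(e))$. Set $Z=\{x_0\}\cup\pi(F)$.

We claim that if a block $S$ contains some $z\in Z$, then its leader $x$ is in $Z$. We may assume $x\notin\{z,x_0\}$. Then $z=\pi(e)$ for an edge $e\in F$ inside $S$, and $x=\pi(e')$ for a later edge $e'$. Hence
$$q(e')=\frac{d(e')}{\rho(x)}\ge\frac{d(e)}{\rho(z)}>A,$$
which proves the claim. It follows that $F(Z)\subseteq F$. Both sets have $K-1$ elements, so $F(Z)=F$.

Next, in any block meeting $Z$, every point is joined to $Z$ by a path of $T-F$ inside that block. This follows by induction on the insertions: when one side of $e$ misses $Z$, neither $e$ nor any edge inside that side belongs to $F(Z)$. Each of the $K$ components of $T-F$ therefore contains exactly one point of $Z$, which we take as its anchor.

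*Conditions (A1) and (A2).* These are immediate for $x\in Z$. For $x\notin Z$, let $S$ be the largest block that contains $x$ and misses $Z$. It is a side of an edge $e\notin F$ whose other side $S'$ meets $Z$. By the previous paragraph, the anchor $z$ of $x$ lies in $S'$, so $\sigma(x,z)=d(e)$.

The leader of $S\cup S'$ is in $Z$, so $\pi(e)$ is the leader of $S$. Hence $d(e)\le A\rho(\pi(e))\le A\rho(x)$, which is (A2). If $y$ lies in another component, then $y\notin S$ and $xy\ne e$. By (F1), $d(x,y)\ge d(e)$, and the inequality is strict because distances are distinct. This is (A1).

*Condition (A3).* Let $z,z'$ be distinct anchors, with $z$ later in the order. Then $z=\pi(e)$ for some $e\in F$. The side of $e$ led by $z$ does not contain $z'$. By (F1),
$$\sigma(z,z')\ge d(e)>A\rho(z)\ge A\rho(z').\qquad∎$$
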